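\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Comment}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\Ws}{\mathcal{W}}
\newcommand{\bc}{{\bf c}}\newcommand{\bd}{{\bf d}}\newcommand{\bh}{{\bf h}}
\newcommand{\bp}{{\bf p}}\newcommand{\br}{{\bf r}}\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}\newcommand{\bw}{{\bf w}}\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}\newcommand{\bz}{{\bf z}}
\newcommand{\bB}{{\bf B}}\newcommand{\bC}{{\bf C}}\newcommand{\bF}{{\bf F}}
\newcommand{\bG}{{\bf G}}\newcommand{\bH}{{\bf H}}\newcommand{\bI}{{\bf I}}
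\newcommand{\bK}{{\bf K}}\newcommand{\bP}{{\bf P}}\newcommand{\bQ}{{\bf Q}}
\newcommand{\bR}{{\bf R}}\newcommand{\bU}{{\bf U}}\newcommand{\bV}{{\bf V}}
\newcommand{\bY}{{\bf Y}}\newcommand{\bZ}{{\bf Z}}
\newcommand{\bD}{\boldsymbol{\Delta}}\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bTh}{\boldsymbol{\Theta}}\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}

\title{Worst-Case Transient Performance of LMS Filters with Bounded Finite-Memory Cyclostationary Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least mean-square (LMS) filters are often driven by cyclostationary signals whose successive regressors are strongly dependent, yet their learning curves are usually derived under the independence assumption. We determine, up to constant factors, how slowly the filter can forget its initialization when this assumption is dropped. The input has period $N_0$ and is a function of the last $L\le N_0$ terms of an independent sequence. The step-size satisfies $\mu\|\bx[n]\|^2\le\gamma\le2-\delta$; for $L=1$, a fourth-moment condition suffices. For a filter of length $M$ and a unit initial error, the largest possible transient error energy in period $m$, scaled by $\mu$, is of order
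\[
\min\Big\{1,\ \gamma N_0,\ \frac Mm,\ \frac{1+\sqrt{\gamma N_0}+\min\{\gamma L,\,(\gamma N_0m)^{1/4}\}}{m}\Big\}.
\]
The constants depend only on $\delta$, and nothing is assumed about excitation or eigenvalue spread. Thus the dimension-free $1/m$ rate, recently established for i.i.d.\ data, survives any finite memory in this setting. Memory can produce an intermediate $m^{-3/4}$ stage in the worst case, and the independence model can underestimate the transient error by a factor of order $\sqrt{N_0}$. The upper bound covers tapped delay lines. The matching lower bound uses general vector inputs, chosen for the given $m$.
\end{abstract}

\section{Introduction}

The least mean-square (LMS) algorithm adapts a linear estimator of a signal of interest (SOI) from a stream of regressors \cite{Haykin,Sayed}. In digital communications these signals are cyclostationary \cite{Gardner}. They also have memory: successive regressors share transmitted symbols, channel taps, and the contents of a delay line. A designer needs to know how long the filter takes to reach its steady state, and how the period and the memory affect this time.

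Several works analyze the LMS with cyclostationary signals. The mean behavior was studied in \cite{McLernon}, and white Gaussian inputs with periodic power were treated in \cite{Bershad}. Shlezinger and Todros \cite{ST} allowed non-Gaussian signals. They derived a recursion for the mean-squared error (MSE), a spectral-radius test for stability, and the periodic steady state. Their analysis uses the \emph{independence assumption}, under which the filter coefficients are independent of the current regressor. Their motivating power line example falls outside their assumptions, and there the theory is supported by simulation. For dependent inputs, the classical convergence theorems \cite{Macchi,Guo} require an excitation condition, and their rates deteriorate as the input covariance approaches singularity. Exact expectation analysis \cite{Douglas} is practical only for short filters. The energy bound of \cite{Hassibi} needs no statistical assumption, but it controls only the error summed over all time.

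A separate line of work seeks bounds at a given time $n$ that hold for every filter length and every eigenvalue spread. For i.i.d.\ data, the question of a $1/n$ rate was raised in \cite{Berthier}. After progress in \cite{Varre,Evron25,Attia,DD1}, a proof was reported in \cite{DD2}. For deterministic cycles of $N_0$ projections, the loss of the final filter, averaged over the cycle, was bounded by $O(N_0^2\min\{n^{-1/2},M/n\})$ in \cite{Evron22} and by $O(N_0^3/n)$ in \cite{Swartworth}. We know of no dimension-free $1/n$ bound for general random inputs with finite memory, even in the stationary case.

{\bf\slshape Main Contributions:}
We find the worst-case transient error of the LMS, up to constants, as a joint function of the filter length $M$, the period $N_0$, the memory $L\le N_0$, the step-size, and time. We assume that $\mu\|\bx[n]\|^2\le\gamma\le2-\delta$, or a moment version of this condition when $L=1$. At time $n=mN_0$, the transient MSE averaged over a period is at most
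\begin{equation}\label{eq:intro}
\frac{C_\delta}{\mu n}\Big(1+\sqrt{\gamma N_0}+\min\big\{\gamma L,\,(\gamma n)^{1/4}\big\}\Big)
\end{equation}
times the initial squared error (Theorem~\ref{thm:upper}). Together with three elementary bounds, this is sharp for all values of the parameters (Theorem~\ref{thm:lower}). The i.i.d.\ rate of \cite{DD2} is the case $N_0=L=1$. The last term of \eqref{eq:intro} shows when the independence assumption predicts the right worst case, and by how much it fails otherwise.

The upper bound is proved by comparing two input records that differ by one inserted period. A large late error is shown to require many directions in which the coefficient error moves quickly while losing little energy, and we bound the number of such directions. The lower bound builds these directions from short loops of regressors that are scheduled at random.

Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:analysis} contains the analysis. Section~\ref{sec:classes} applies it to common input classes, Section~\ref{sec:examples} describes the worst-case inputs, and Section~\ref{sec:concl} concludes. The proofs are collected in the Appendix.

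\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Notations}
Vectors and matrices are complex and set in boldface, and $(\cdot)^H$ is the conjugate transpose. We write $\langle\by,\bw\rangle=\by^H\bw$, and $\|\bw\|_\bQ^2=\bw^H\bQ\bw$ for $\bQ\succeq0$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For a random scalar or vector, $\|\cdot\|_2=(\E\|\cdot\|^2)^{1/2}$. In matrix products, later factors stand on the left. The imaginary unit is $\mathrm i$. Positive absolute constants are written $c$ and $C$, while $C_\delta$ depends only on $\delta$. Their values may change between occurrences.

\subsection{Cyclostationary Processes with Finite Memory}
\begin{definition}\label{def:mem}
A process $\bx[n]\in\mathbb C^M$ has period $N_0$ and memory $L$ if
\[
\bx[n]=f_n\big(\xi[n-L+1],\dots,\xi[n]\big),\qquad n\in\mathbb Z,
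\]
where the $\xi[n]$ are independent random vectors, $\xi[n+N_0]$ is distributed as $\xi[n]$, and the measurable maps $f_n$ satisfy $f_{n+N_0}=f_n$.
\end{definition}
Memory $L=1$ means temporal independence. Every multiple of a period is a period, so one can always arrange that $L\le N_0$, at the price of a longer averaging window below.

\subsection{Problem Formulation}
For an SOI $d[n]$ and a step-size $\mu>0$, the LMS recursion is
\begin{equation}\label{eq:lms}
\bh[n+1]=\bh[n]+\mu\,\bx[n]\big(d[n]-\bh^H[n]\bx[n]\big)^*.
\end{equation}
Let $\bh^\circ[n]$ be a second solution of \eqref{eq:lms} on the same data. It may be the steady-state solution, or the true system in noiseless identification. Whatever the SOI, the difference $\bw[n]\triangleq\bh[n]-\bh^\circ[n]$ obeys
\begin{equation}\label{eq:hom}
\bw[n+1]=\big(\bI-\bu[n]\bu^H[n]\big)\bw[n],\qquad \bu[n]\triangleq\sqrt\mu\,\bx[n].
\end{equation}
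The two estimation errors differ by $\bw^H[n]\bx[n]$. We study the \emph{transient error energy} of period $m$,
\[
\En[m]\triangleq\mu\sum_{n=mN_0}^{(m+1)N_0-1}\E\big|\bw^H[n]\bx[n]\big|^2 .
\]
Thus $\En[m]/(\mu N_0)$ is the time-averaged MSE (TA-MSE) of the transient. Our assumptions are as follows.
\begin{enumerate}[label={\bf\em AS\arabic*},leftmargin=3em]
\item The input has period $N_0$ and memory $L$, with $1\le L\le N_0$.
\item For some $\delta>0$ and $0<\gamma\le2-\delta$, one of the following holds for all $n$:
\begin{enumerate}[label=(\alph*)]
\item $\mu\|\bx[n]\|^2\le\gamma$ almost surely;
\item $L=1$ and $\mu\,\E\{\|\bx[n]\|^2\bx[n]\bx^H[n]\}\preceq\gamma\,\E\{\bx[n]\bx^H[n]\}$, with both sides finite.
\end{enumerate}
\item $\bw[0]$ is a square-integrable function of $\{\xi[n]\}_{n<0}$, for example a constant.
\end{enumerate}
In case (a) we set $f_n$ to zero wherever the bound fails, so that it holds for all arguments. In both cases $\E\|\bu[n]\|^2\le\gamma$; in case (b), take traces and apply Jensen's inequality. For $m\ge1$, define
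\begin{equation}\label{eq:beta}
\tau\triangleq\gamma N_0,\qquad
\beta_m\triangleq1+\sqrt\tau+\min\{\gamma L,(\tau m)^{1/4}\},\qquad
\Lambda_m\triangleq\min\Big\{1,\tau,\frac Mm,\frac{\beta_m}m\Big\}.
\end{equation}

\section{LMS Performance Analysis}\label{sec:analysis}
Assumptions AS1--AS3 are in force throughout this section.

\subsection{Time-Evolution of the Transient Error}\label{sub:evol}
Let $\zeta_s=(\xi[sN_0],\dots,\xi[(s+1)N_0-1])$. These blocks are i.i.d. Let $\kappa(\zeta)$ be the last $L-1$ entries of a block $\zeta$, and call $\eta_s\triangleq\kappa(\zeta_{s-1})$ the \emph{memory state}. Its law is denoted by $\rho$; for $L=1$ it takes a single value. With $\bw_s\triangleq\bw[sN_0]$, recursion \eqref{eq:hom} reads $\bw_{s+1}=\bPhi(\eta_s,\zeta_s)\bw_s$, where $\bPhi$ is a product of $N_0$ factors. For a bounded Hermitian matrix function $\bR(\eta)$, put
\[
(\T\bR)(\eta)\triangleq\E\big\{\bPhi^H(\eta,\zeta)\,\bR(\kappa(\zeta))\,\bPhi(\eta,\zeta)\big\},
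\]
and define
\[
\bD_k\triangleq\T^k(\bI-\T\bI),\qquad a_k\triangleq\sup_\eta\|\bD_k(\eta)\|.
\]
The quadratic form of $\bD_k$ is the expected loss of $\|\bw\|^2$ during period $k$.

By a \emph{fixed start} we mean that $\eta_0$ is set to an arbitrary value and $\bw_0$ to a unit vector. For $s\ge1$ the state $\eta_s$ then still has law $\rho$, and we write $\bP_s(\eta)\triangleq\E\{\bw_s\bw_s^H\mid\eta_s=\eta\}$.

\begin{lemma}[Energy relation]\label{lem:energy}
We have $\bD_k\succeq0$ and $\sum_k\bD_k\preceq\bI$. The sequence $a_k$ is nonincreasing, $a_m\le M/m$, and $\delta\,\En[m]\le a_m\E\|\bw[0]\|^2$. For a fixed start and $s\ge1$,
\begin{equation}\label{eq:transfer}
\tr\bP_s(\eta)\le1,\qquad \int\tr(\bD_k\bP_s)\,d\rho=\|\bw_0\|^2_{\bD_{k+s}(\eta_0)}.
\end{equation}
[Proved in Appendix A.]
\end{lemma}
The bound $M/m$ is a trace argument of the kind used in \cite{Evron22} and, for hitting times of Markov chains, in \cite{NPZ}. The task is to replace $M$ by $\beta_m$. The next lemma says that, outside a few directions, the mean motion of the error is limited by the energy it loses.

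\begin{lemma}[Mean drift]\label{lem:drift}
Let $\bu_0,\dots,\bu_{n-1}$, $n\le2N_0$, be random vectors such that each $\bu_j$ is independent of $(\bu_i)_{i\le j-L}$. Assume that $\|\bu_j\|^2\le\gamma$ for all $j$, or that $L=1$ and $\E\{\|\bu_j\|^2\bu_j\bu_j^H\}\preceq\gamma\E\{\bu_j\bu_j^H\}$ for all $j$, with finite moments. Put $\bPsi=\prod_j(\bI-\bu_j\bu_j^H)$, $\bB=\bI-\bPsi$, and $\bQ=\bI-\E\{\bPsi^H\bPsi\}$. Let $J\ge0$ be an integer, and let
\[
t\ge\frac1\delta\Big(1+2\gamma L+\frac{5\tau}{2(J+1)}\Big).
\]
Then there is a deterministic subspace of codimension at most $J$ such that, for all $\bw$ in it and all $\by\in\mathbb C^M$,
\[
|\E\langle\by,\bB\bw\rangle|\le t\,\|\by\|_\bQ\|\bw\|_\bQ,\qquad \E\|\bB\bw\|^2\le2t\,\|\bw\|_\bQ^2 .
\]
[Proved in Appendix B.]
\end{lemma}

We now compare two records that differ by one inserted period. Fix a state $\eta$ and a function $\varphi:\mathbb Z\to[0,1]$, and let
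\[
\bU_s\triangleq\sum_{k\ge0}\varphi(k+s)\bD_k,\qquad\text{so that}\quad 0\preceq\bU_s\preceq\bI .
\]
For independent blocks $\zeta,\zeta'$, set
\[
\bPsi_1\triangleq\bPhi(\eta,\zeta'),\qquad
\bPsi_2\triangleq\bPhi(\kappa(\zeta),\zeta')\,\bPhi(\eta,\zeta),\qquad
\bR'\triangleq\bU_2(\kappa(\zeta')).
\]
For $i=1,2$, the matrix $\bPsi_i$ is distributed as the true evolution over $i$ periods from $\eta$, and both records end in the same memory state. Define
\[
\bR_i\triangleq\E\{\bPsi_i^H\bR'\bPsi_i\}=(\T^i\bU_2)(\eta),\quad
\bQ_i\triangleq\bI-\E\{\bPsi_i^H\bPsi_i\},\quad
\bV_i\triangleq\E\{\bPsi_i^H\bR'^2\bPsi_i\}-\bR_i^2 .
\]
Expanding the first square on the right shows that
\begin{equation}\label{eq:defect}
\bw^H\bV_i\bw=\E\|\bR'\bPsi_i\bw-\bPsi_i\bR_i\bw\|^2+\|\bR_i\bw\|^2_{\bQ_i}.
\end{equation}
Thus $\bV_i\succeq0$. It is a discrete counterpart of the dissipation function of \cite{Lindblad}. Finally, let
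\[
\bG^\varphi(\eta)\triangleq\bQ_1+\bQ_2+\bV_1+\bV_2 .
\]

\begin{lemma}[Dissipation budget]\label{lem:budget}
Let $\varphi_s(k)=\varphi(k+s)$. For every fixed start,
\[
\sum_{s\ge0}\E\|\bw_s\|^2_{\bG^{\varphi_s}(\eta_s)}\le27 .
\]
[Proved in Appendix C.]
\end{lemma}

\subsection{Convergence Analysis and Worst-Case MSE}
Let $\ell\ge1$ be an integer. Let $S\subset\mathbb Z$ be unbounded below, with points more than $\ell$ apart. Writing $k^-$ for the largest point of $S$ strictly below $k$, define the sawtooth
\[
\varphi^S(k)\triangleq\max\{0,\,1-(k-1-k^-)/\ell\}.
\]
It takes values in $[0,1]$ and satisfies
\begin{equation}\label{eq:saw}
\varphi^S(k+1)-\varphi^S(k)\ge{\bf 1}_S(k)-1/\ell .
\end{equation}
The central step is that only $O(\beta_m)$ directions can concentrate their loss on the periods in $S$ while using little of the budget.

\begin{proposition}[Counting bound]\label{prop:count}
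Fix $m\ge1$, $\ell$, $S$ and $\eta$, and set
\[
\bD_S\triangleq\sum_{k\in S,\,k\ge2}\bD_k(\eta),\qquad
\bG_*\triangleq\bI+m\,\bG^{\varphi^S}(\eta),\qquad
\alpha\triangleq\frac3\ell+\frac{720\beta_m}{\delta m}.
\]
Then $\bD_S-\alpha\bG_*$ has fewer than $8\beta_m$ positive eigenvalues.

\noindent[Proved in Appendix D.]
\end{proposition}

Applying this to a random set $S$ gives the main result.

\begin{theorem}[Transient error]\label{thm:upper}
Under AS1--AS3, for every $m\ge1$,
\[
\En[m]\le C_\delta\,\Lambda_m\,\E\|\bw[0]\|^2 .
\]
[Proved in Appendix E.]
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:lower}
For all integers $M,m\ge1$ and $1\le L\le N_0$, all $\mu>0$, and all $0<\gamma<2$, there are a zero-mean proper-complex input satisfying AS1 and AS2(a), and a deterministic unit vector $\bw[0]$, such that $\En[m]\ge c\,\Lambda_m$.

\noindent[Proved in Appendix G, using the inputs of Section~\ref{sec:examples}.]
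\end{theorem}

\begin{corollary}[Approach to the steady state]\label{cor:mse}
Under AS1--AS3, let $\mathsf{MSE}[m]$ and $\mathsf{MSE}^\circ[m]$ be the TA-MSEs of $\bh$ and $\bh^\circ$ over period $m\ge1$, assumed finite. Then
\[
\Big(\sqrt{\mathsf{MSE}[m]}-\sqrt{\mathsf{MSE}^\circ[m]}\Big)^2\le\frac{C_\delta\Lambda_m}{\mu N_0}\,\E\|\bh[0]-\bh^\circ[0]\|^2 .
\]
[Proved in Appendix H.]
\end{corollary}

\begin{remark}
The SOI in Corollary~\ref{cor:mse} is arbitrary. The optimal filter may vary periodically, as in \cite{ST}, and its error may depend on the input. Suppose that $\xi$ also generates the SOI, and that \eqref{eq:lms} has a causal cyclostationary solution with finite second moments. Taking it as $\bh^\circ$ makes $\mathsf{MSE}^\circ[m]$ the steady-state TA-MSE. In noiseless identification, $\mathsf{MSE}^\circ[m]=0$, and Theorem~\ref{thm:lower} shows that the corollary is sharp.
\end{remark}

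\begin{corollary}[Instantaneous error]\label{cor:peak}
Over all inputs satisfying AS1--AS2, all unit vectors $\bw[0]$, and all times $n$ in period $m\ge1$, the supremum of $\mu\,\E|\bw^H[n]\bx[n]|^2$ lies between $c$ and $C_\delta$ times $\min\{\gamma,M/m,\beta_m/m\}$.

\noindent[Proved in Appendix H.]
\end{corollary}

\begin{corollary}[Failure of the independence model]\label{cor:indep}
Let $\gamma=1$, $L=N_0\le M$, and $m\ge N_0^3$. There are an input satisfying AS1 and AS2(a) and a unit vector $\bw[0]$ with $\En[m]\ge cN_0/m$. The temporally independent input with the same marginal distributions has $\En[m]\le C\sqrt{N_0}/m$.

\noindent[Proved in Appendix H.]
\end{corollary}

\subsection{Discussion}
Suppose that $M\ge\gamma L\ge\sqrt\tau\ge1$. Then the worst case passes through four stages:
\[
\sup\En[m]\asymp
\begin{cases}
1, & 1\le m\le\sqrt\tau,\\
\sqrt\tau/m, & \sqrt\tau\le m\le\tau,\\
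\tau^{1/4}m^{-3/4}, & \tau\le m\le(\gamma L)^4/\tau,\\
\gamma L/m, & m\ge(\gamma L)^4/\tau .
\end{cases}
\]
Memory therefore does not change the order of the worst case during the first $\tau$ periods. If $\gamma L=O(1+\sqrt\tau)$, it never does. In these ranges the independence assumption predicts the correct worst case, although it need not predict the learning curve of a particular input.

The results have three limitations. First, the constants produced by the proofs are far apart, so the theorems give orders of magnitude and not design values. Second, the inputs of Theorem~\ref{thm:lower} depend on $m$ and have no delay-line structure. We do not claim sharpness within the narrower classes of stationary or delay-line inputs. Third, the unnormalized LMS with unbounded dependent inputs is not covered.

\section{Evaluation for Common Classes of Inputs}\label{sec:classes}

\subsection{Compound Gaussian and Gaussian Mixture Inputs}
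The two families considered in \cite{ST} are covered by AS2(b) when the input is temporally independent. For a zero-mean proper-complex Gaussian vector with covariance $\bC$,
\[
\E\{\|\bx\|^2\bx\bx^H\}=\bC^2+(\tr\bC)\bC\preceq2(\tr\bC)\bC .
\]
For a compound Gaussian input with covariance $\bC[n]$ and texture $r[n]$, one may therefore take
\[
\gamma=2\mu\max_n\frac{\E\{r^2[n]\}}{(\E\{r[n]\})^2}\tr\bC[n].
\]
For a mixture of zero-mean Gaussians with covariances $\bC_i[n]$, one may take $\gamma=2\mu\max_{i,n}\tr\bC_i[n]$. If $\gamma\le2-\delta$, the transient TA-MSE at time $n=mN_0$ is at most $C_\delta(1+\sqrt{\gamma N_0})\E\|\bw[0]\|^2/(\mu n)$.

\subsection{Modulated Signals in a Tapped Delay Line}
Let i.i.d.\ multicarrier symbols pass through a periodic channel with a finite impulse response. Add independent finite-memory cyclostationary noise, and feed the result to a delay line. If the periods are commensurate, the regressor satisfies Definition~\ref{def:mem}. Its memory is at most the sum of the symbol length, the channel length, the noise memory, and $M$. If the receiver clips its samples at amplitude $A$, then AS2(a) holds with $\gamma=\mu MA^2$ whenever this number is below $2$.

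The normalized LMS, with gain $\mu/(\epsilon+\|\bx[n]\|^2)$, $\epsilon>0$ and $0<\mu<2$, needs no clipping. Its transient obeys \eqref{eq:hom} with the input $\bx[n]/(\epsilon+\|\bx[n]\|^2)^{1/2}$. Theorem~\ref{thm:upper} then bounds the correspondingly normalized errors, with $\gamma=\mu$, for every finite-memory input distribution.

\section{Worst-Case Examples}\label{sec:examples}
A closed loop of regressors can rotate the phase of an error component while hardly attenuating it. This is the geometric phase of a cycle of polarizers \cite{Panch}. The related numerical range of a product of projections is studied in \cite{Swartworth}. We need an exact version for weak updates.

\begin{lemma}[Loops]\label{lem:loop}
Let $\sigma>0$ and $0<\theta<2\pi$, and let $q\ge4$ be an integer. There are $\bu_0,\dots,\bu_{q-1}\in\mathbb C^2$ with $\|\bu_l\|^2\le(\sigma+\pi^2\theta/\sigma)/q$ such that $\prod_l(\bI-\bu_l\bu_l^H)$ has the eigenvalue $e^{-\sigma+\mathrm i\theta}$.

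\noindent[Proved in Appendix F.]
\end{lemma}

Place $T$ loops in orthogonal planes, and tune them so that $T$ error components rotate by $2\pi j/m$ per period, $j=1,\dots,T$. Spend half of each period weakly probing the sum of these components. The sum vanishes quickly through cancellation, but it revives in period $m$, as in the clock of \cite{Peres}. The revival produces an error energy of order $T/m$. Each loop needs about $T/\gamma$ samples, and there are two ways to schedule the loops.
\begin{enumerate}
\item \emph{Fixed schedule.} Every loop is run once per period. This fits for $T$ up to order $\sqrt\tau$.
\item \emph{Random schedule.} Each slot runs a single loop, drawn at random and correspondingly strengthened, as in randomized Hamiltonian simulation \cite{Campbell}. The input must remember the draw for the length of one loop, which allows $T$ up to order $\gamma L$. The randomness leaves the revival intact for $T$ up to order $(\tau m)^{1/4}$.
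\end{enumerate}
These three limits are the three nonconstant terms of $\beta_m$.

\section{Conclusions}\label{sec:concl}
We determined the order of the worst-case transient error of the LMS for finite-memory cyclostationary inputs with $\mu\|\bx[n]\|^2$ bounded away from $2$, uniformly in the eigenvalue spread. For long filters, the period contributes $\sqrt{\gamma N_0}$ to the coefficient of $1/(\mu n)$, and the memory contributes $\min\{\gamma L,(\gamma n)^{1/4}\}$. An analysis based on the independence assumption misses the second contribution.

\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{lem:energy}}
By \eqref{eq:hom}, $\|\bw[n]\|^2-\|\bw[n+1]\|^2=(2-\|\bu[n]\|^2)\,|\bu^H[n]\bw[n]|^2$. Under AS2(a) the first factor is at least $\delta$. Under AS2(b), $\bu[n]$ is independent of $\bw[n]$, and we may condition on $\bw[n]$. In both cases,
\begin{equation}\label{eq:step}
\E\|\bw[n]\|^2-\E\|\bw[n+1]\|^2\ge\delta\,\E|\bu^H[n]\bw[n]|^2 .
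\end{equation}
This also holds for a fixed start, so $\bD_0\succeq0$. Since $\T$ preserves order,
\[
\bD_k\succeq0,\qquad\sum_{k<n}\bD_k=\bI-\T^n\bI\preceq\bI,\qquad\bD_{k+1}\preceq a_k\T\bI\preceq a_k\bI .
\]
The block $\zeta_s$ is independent of $(\bw_s,\eta_s)$, so $\E\|\bw_{s+1}\|^2_{\bR(\eta_{s+1})}=\E\|\bw_s\|^2_{(\T\bR)(\eta_s)}$ for $\bR\succeq0$. Iterating gives the identity in \eqref{eq:transfer}. Summing \eqref{eq:step} over period $m$ then gives
\[
\delta\,\En[m]\le\E\|\bw_m\|^2_{\bD_0(\eta_m)}=\E\|\bw_0\|^2_{\bD_m(\eta_0)}\le a_m\E\|\bw_0\|^2 .
\]
For a fixed start, $\|\bw_s\|\le1$ under AS2(a). Under AS2(b), the memory state is trivial and $\E\|\bw_s\|^2\le1$. Hence $\tr\bP_s(\eta)\le1$. By \eqref{eq:transfer}, $a_m\le\int\tr\bD_k\,d\rho$ for each $k=0,\dots,m-1$, and these integrals sum to at most $M$. \qed

\subsection*{B. Proof of Lemma~\ref{lem:drift}}
For $\bz\in\mathbb C^M$, define $\bz[0]=\bz$ and
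\[
e_j(\bz)=\bu_j^H\bz[j],\qquad\bz[j+1]=\bz[j]-\bu_je_j(\bz),\qquad\bd_j(\bz)=\E\{\bu_je_j(\bz)\}.
\]
As in \eqref{eq:step},
\begin{equation}\label{eq:eQ}
\sum_j\|e_j(\bz)\|_2^2\le\|\bz\|_\bQ^2/\delta .
\end{equation}
Let $\bar\by[j]=\E\{\by[j]\}$. Since $\E\{\bB\bw\}=\sum_j\bd_j(\bw)$ and $\by=\bar\by[j]+\sum_{i<j}\bd_i(\by)$,
\begin{equation}\label{eq:split}
\E\langle\by,\bB\bw\rangle=\sum_j\E\big\{(\bu_j^H\bar\by[j])^*e_j(\bw)\big\}+\sum_{i<j}\langle\bd_i(\by),\bd_j(\bw)\rangle .
\end{equation}

\emph{First sum.} Let $j'=\max\{0,j-L+1\}$. The vector $\by[j']$ is independent of $\bu_j$, so Jensen's inequality gives $\|\bu_j^H\bar\by[j']\|_2\le\|\bu_j^H\by[j']\|_2$. Apply the identity $\by[j']=\by[j]+\sum_{i=j'}^{j-1}\bu_ie_i(\by)$ on the right and its expectation on the left. This yields
\[
\|\bu_j^H\bar\by[j]\|_2\le\|e_j(\by)\|_2+2\gamma\sum_{i=j'}^{j-1}\|e_i(\by)\|_2 .
\]
The last sum is empty for $L=1$, so boundedness is not needed in that case. By Young's convolution inequality, Cauchy--Schwarz and \eqref{eq:eQ}, the first sum in \eqref{eq:split} has modulus at most
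\[
\delta^{-1}\big(1+2\gamma(L-1)\big)\|\by\|_\bQ\|\bw\|_\bQ .
\]

\emph{Second sum.} Let $\bH_j=\E\{\bu_j\bu_j^H\}$, so that $\tr\bH_j\le\gamma$. For every $\bv$ we have $|\bv^H\bd_j(\bz)|\le\|\bv\|_{\bH_j}\|e_j(\bz)\|_2$. Hence $\bd_j(\bz)=\bH_j^{1/2}\br_j(\bz)$, where $\br_j$ is linear in $\bz$ and $\|\br_j(\bz)\|\le\|e_j(\bz)\|_2$. Stack these vectors into $\br(\bz)$.

The block matrix $\bGam=[\bH_i^{1/2}\bH_j^{1/2}]_{i,j}$ is positive semidefinite, and $\tr\bGam\le2\tau$. Let $\bGam_d$ be its block diagonal, and let $\bK$ be its strictly upper block triangular part plus $\bGam_d/2$. Then $\bK+\bK^H=\bGam$, and the second sum in \eqref{eq:split} equals $\br(\by)^H(\bK-\bGam_d/2)\br(\bw)$.

We need a case of Matsaev's weak-type estimate for triangular truncation \cite{GK}, which has a short direct proof. For $x>0$ we have $(\bI+x\bK)^H(\bI+x\bK)\succeq\bI+x^2\bK^H\bK$. Therefore
\[
\det(\bI+x^2\bK^H\bK)\le|\det(\bI+x\bK)|^2=\prod_j\det(\bI+x\bH_j/2)^2\le e^{2x\tau}.
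\]
Let $\sigma$ be the $(J+1)$th largest singular value of $\bK$, taken as zero if there is none. If $\sigma>0$, the choice $x=2/\sigma$ gives $5^{J+1}\le e^{4\tau/\sigma}$. Hence $\sigma\le5\tau/(2(J+1))$.

Require $\br(\bw)$ to be orthogonal to the $J$ leading right singular vectors of $\bK$. This defines a subspace of codimension at most $J$. On it, the second sum has modulus at most $\delta^{-1}(\sigma+\gamma/2)\|\by\|_\bQ\|\bw\|_\bQ$. Adding the two estimates proves the first claim. The second claim follows from
\[
\E\|\bB\bw\|^2=2\,{\rm Re}\,\E\langle\bw,\bB\bw\rangle-\|\bw\|_\bQ^2 .
\]
\qed

\subsection*{C. Proof of Lemma~\ref{lem:budget}}
Fix $i\in\{1,2\}$. In the $s$th term, the matrices $\bR_i,\bQ_i,\bV_i$ are formed from $\varphi_s$ and $\eta_s$. Thus $\bR_i=(\T^i\bU_{s+2})(\eta_s)$ and $\bQ_i=\sum_{k<i}\bD_k(\eta_s)$. It follows that
\[
\bU_{s+2-i}(\eta_s)=\bR_i+\bTh,\qquad\bTh\triangleq\sum_{k<i}\varphi(k+s+2-i)\bD_k(\eta_s),\qquad0\preceq\bTh\preceq\bQ_i\preceq\bI .
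\]
For every $\bw$, using $\bTh^2\preceq\bTh$ and then \eqref{eq:defect},
\begin{align*}
\|\bU_{s+2-i}(\eta_s)\bw\|^2-\|\bR_i\bw\|^2
&=2\,{\rm Re}\langle\bR_i\bw,\bTh\bw\rangle+\|\bTh\bw\|^2\\
&\le\tfrac12\|\bR_i\bw\|^2_{\bQ_i}+3\|\bw\|^2_{\bQ_i}
\le\tfrac12\|\bw\|^2_{\bV_i}+3\|\bw\|^2_{\bQ_i}.
\end{align*}
Put $b_s=\E\|\bU_{s+2-i}(\eta_s)\bw_s\|^2\in[0,1]$. The pair formed by $\bPsi_i$ and its final memory state is distributed as the true evolution over $i$ periods. Hence $\E\|\bw_s\|^2_{\bV_i}=b_{s+i}-\E\|\bR_i\bw_s\|^2$. Combining the last two relations,
\[
\E\|\bw_s\|^2_{\bV_i}\le2(b_{s+i}-b_s)+6\,\E\|\bw_s\|^2_{\bQ_i}.
\]
Moreover, $\E\|\bw_s\|^2_{\bQ_i}=\E\|\bw_s\|^2-\E\|\bw_{s+i}\|^2$. The sums over $s$ telescope. The terms with $\bQ_i$ contribute at most $i$, and those with $\bV_i$ at most $8i$. The total is at most $9+18=27$. \qed

\subsection*{D. Proof of Proposition~\ref{prop:count}}
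Use the notation of Section~\ref{sub:evol} with $\varphi=\varphi^S$, and abbreviate $\bG=\bG^\varphi(\eta)$ and $\beta=\beta_m$. Set
\[
J=\lfloor\tau/\beta\rfloor\le\beta,\qquad t=8\beta/\delta,\qquad\text{so that}\quad\alpha=3/\ell+90t/m .
\]
Since $\tau/(J+1)\le\beta$, this $t$ is admissible in Lemma~\ref{lem:drift} for any memory $L$ with $\gamma L\le2\beta$. In particular, it is admissible for memory $1$.

Define $\bF=\bPsi_1^H\bR'\bPsi_1-\bPsi_2^H\bR'\bPsi_2$ and
\[
\bY=\E\{\bF\}=\bR_1-\bR_2=\varphi(2)\bD_1+\sum_{k\ge2}\big(\varphi(k+1)-\varphi(k)\big)\bD_k .
\]
By \eqref{eq:saw} and Lemma~\ref{lem:energy},
\begin{equation}\label{eq:Y}
\bD_S-\bI/\ell\preceq\bY\preceq\bI,\qquad\text{and hence}\qquad\bY^2\preceq\bY+2\bI/\ell .
\end{equation}
For a vector $\bw$, put $\bB_i=\bI-\bPsi_i$, $\by_i=\bR_i\bw$, and $\bc_i=\bR'\bPsi_i\bw-\bPsi_i\by_i$. We have
\[
\bw^H\bF\bw={\rm Re}\big\langle(\bB_2-\bB_1)\bw,\ \bR'(\bPsi_1+\bPsi_2)\bw\big\rangle .
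\]
Substituting $\bR'\bPsi_i\bw=\by_i-\bB_i\by_i+\bc_i$ and $\by_1-\by_2=\bY\bw$ gives
\begin{align}
\bw^H\bF\bw={\rm Re}\Big\{&2\langle\bB_2\bw,\by_2\rangle-2\langle\bB_1\bw,\by_1\rangle+\langle(\bB_1+\bB_2)\bw,\bY\bw\rangle\notag\\
&+\big\langle(\bB_2-\bB_1)\bw,\ \bc_1+\bc_2-\bB_1\by_1-\bB_2\by_2\big\rangle\Big\}.\label{eq:F}
\end{align}
Let $\Ws$ be a subspace on which $\bD_S-\alpha\bG_*$ is positive definite, and let $D=\dim\Ws$. We must show that $D<8\beta$.

\emph{Case 1: $L=1$ or $\gamma L\le(\tau m)^{1/4}$.} Here $\gamma L\le2\beta$. With $\eta$ fixed, the regressors that form $\bPsi_i$ satisfy the hypotheses of Lemma~\ref{lem:drift}. Let $\Ks_i$ be the resulting subspace, and let
\[
\Ks=\{\bw:\ \bw\in\Ks_i\text{ and }\bR_i\bw\in\Ks_i\text{ for }i=1,2\}.
\]
Its codimension is at most $4J$. Take $\bw\in\Ks$. By \eqref{eq:defect},
\[
g\triangleq\|\bw\|_\bG^2=\sum_{i=1}^2\Big(\|\bw\|^2_{\bQ_i}+\|\by_i\|^2_{\bQ_i}+\|\bc_i\|_2^2\Big).
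\]
So each of $\|\bB_i\bw\|_2$, $\|\bB_i\by_i\|_2$ and $\|\bc_i\|_2$ is at most $\sqrt{2tg}$. Take expectations in \eqref{eq:F}. The first two terms together contribute at most $2t\sum_i\|\bw\|_{\bQ_i}\|\by_i\|_{\bQ_i}\le tg$. The third contributes at most $2\sqrt{2tg}\,\|\bY\bw\|\le4tg+\frac12\|\bY\bw\|^2$. The fourth contributes at most $16tg$. With \eqref{eq:Y},
\begin{equation}\label{eq:mean}
\E\{\bw^H\bF\bw\}\le21t\|\bw\|_\bG^2+\tfrac12\bw^H\bY\bw+\|\bw\|^2/\ell .
\end{equation}
The left side equals $\bw^H\bY\bw$. Hence, on $\Ks$,
\[
\|\bw\|^2_{\bD_S}\le42t\|\bw\|_\bG^2+3\|\bw\|^2/\ell\le\alpha\|\bw\|^2_{\bG_*}.
\]
Thus $\Ws\cap\Ks=\{0\}$, and $D\le4J<8\beta$.

\emph{Case 2: $L>1$ and $\gamma L>(\tau m)^{1/4}$.} Here AS2(a) holds and $\beta^4\ge\tau m$. Each $\bPsi_i$ is a contraction, so $\hat\bQ_i\triangleq\bI-\bPsi_i^H\bPsi_i\succeq0$. Define the random quadratic form
\[
\hat g(\bw)=\sum_{i=1}^2\Big(\|\bw\|^2_{\hat\bQ_i}+\|\by_i\|^2_{\hat\bQ_i}+\|\bc_i\|^2\Big),\qquad\text{for which}\quad\E\,\hat g(\bw)=\|\bw\|_\bG^2 .
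\]
For each realization of $(\zeta,\zeta')$, regard the regressors as constants. Constants are independent, so Lemma~\ref{lem:drift} applies with memory $1$. Repeating the derivation of \eqref{eq:mean} without expectations gives a subspace $\hat\Ks$, depending on the realization and of codimension at most $4J$, on which
\[
\bw^H\bF\bw\le21t\,\hat g(\bw)+\tfrac12\bw^H\bY\bw+\|\bw\|^2/\ell .
\]
By \eqref{eq:Y}, this implies
\begin{equation}\label{eq:path}
\bw^H(\bY-\bF)\bw\ge\tfrac12\big(\|\bw\|^2_{\bD_S}-3\|\bw\|^2/\ell\big)-21t\,\hat g(\bw),\qquad\bw\in\hat\Ks .
\end{equation}

Next, $(\bPsi_i^H\bR'\bPsi_i-\bR_i)\bw=\bPsi_i^H\bc_i-\hat\bQ_i\by_i$. The block row $[\bPsi_i^H\ \ \hat\bQ_i^{1/2}]$ has norm one, so this vector has squared norm at most $\|\bc_i\|^2+\|\by_i\|^2_{\hat\bQ_i}$. Consequently,
\begin{equation}\label{eq:fluct}
\|(\bY-\bF)\bw\|^2\le2\hat g(\bw)\qquad\text{for all }\bw .
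\end{equation}

Suppose that $D\ge8\beta$. For a $\bG_*$-orthonormal basis $\bv_1,\dots,\bv_D$ of $\Ws$, put
\[
X=\sum_j\bv_j^H(\bY-\bF)\bv_j,\qquad X'=\sum_j\hat g(\bv_j).
\]
Both are traces, so they do not depend on the choice of such a basis. A deterministic basis shows that $\E X=0$ and $\E X'\le D/m$.

For a given realization, choose instead a basis in which all but at most $4J\le D/2$ vectors lie in $\hat\Ks$. Every basis vector has $\|\bv_j\|\le1$ and $\|\bv_j\|^2_{\bD_S}>\alpha$. Apply \eqref{eq:path} to the vectors in $\hat\Ks$. For the others, use $|\bv_j^H(\bY-\bF)\bv_j|\le\|(\bY-\bF)\bv_j\|$, \eqref{eq:fluct}, and Cauchy--Schwarz. This gives
\[
X\ge\frac D4\Big(\alpha-\frac3\ell\Big)-21tX'-\sqrt{8JX'} .
\]
Taking expectations and dividing by $D/4$,
\[
\frac{90t}m\le\frac{84t}m+4\sqrt{\frac{8J}{Dm}}\le\frac{84t}m+4\sqrt{\frac{\tau}{\beta^2m}}\le\frac{84t+4\beta}m .
\]
Since $4\beta\le t$, this is a contradiction. \qed

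\subsection*{E. Proof of Theorem~\ref{thm:upper}}
Under either part of AS2, $\E|\bu^H[n]\bw[n]|^2\le\gamma\E\|\bw[n]\|^2\le\gamma\E\|\bw[0]\|^2$. Hence $\En[m]\le\tau\E\|\bw[0]\|^2$. Lemma~\ref{lem:energy} gives the terms $1$ and $M/m$ of $\Lambda_m$. It remains to prove that $a_m\le C_\delta\beta_m/m$.

\emph{Step 1: a matrix inequality.} Fix $m,\ell,S,\eta$ as in Proposition~\ref{prop:count}. Let $\Ws$ be spanned by the generalized eigenvectors of $(\bD_S,\bG_*)$ with eigenvalues above $\alpha$, so that $\dim\Ws<8\beta_m$. Let $\bPi$ be the Euclidean orthogonal projection onto $\Ws$.

Write any vector as $\bw=\bp+\tilde\bw$, with $\bp\in\Ws$ and with $\tilde\bw$ in the $\bG_*$-orthogonal complement of $\Ws$. For $k\in S$, $k\ge2$,
\[
\|\tilde\bw\|^2_{\bD_k}\le\|\tilde\bw\|^2_{\bD_S}\le\alpha\|\bw\|^2_{\bG_*},\qquad\|\bp\|\le\|\bp\|_{\bG_*}\le\|\bw\|_{\bG_*}.
\]
Moreover,
\[
\|\bw\|^2_{\bD_k}=\langle\tilde\bw,\bD_k\bw\rangle+\langle\bp,\bD_k\bw\rangle
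\le\tfrac12\|\tilde\bw\|^2_{\bD_k}+\tfrac12\|\bw\|^2_{\bD_k}+\|\bp\|\,\|\bPi\bD_k\bw\| .
\]
Therefore, for every $\theta>0$,
\begin{equation}\label{eq:matrix}
\bD_k\preceq(\alpha+\theta)\bG_*+\theta^{-1}\bD_k\bPi\bD_k .
\end{equation}
Let $m\ge2$, take a fixed start, and set $\varepsilon=\|\bw_0\|^2_{\bD_{2m}(\eta_0)}$. For $k\in I\triangleq\{m,\dots,2m-1\}$, put $\bZ_k=\bD_k\bP_{2m-k}\bD_k$, with all matrices evaluated at $\eta$. Take the trace of \eqref{eq:matrix} against $\bP_{2m-k}$ and sum. Since $\|\bPi\|_F^2<8\beta_m$,
\begin{equation}\label{eq:sum}
\sum_{k\in S\cap I}\tr(\bD_k\bP_{2m-k})\le(\alpha+\theta)\sum_{k\in S\cap I}\tr(\bG_*\bP_{2m-k})+\frac{\sqrt{8\beta_m}}\theta\Big\|\sum_{k\in S\cap I}\bZ_k\Big\|_F .
\end{equation}

\emph{Step 2: averaging.} Draw $\eta$ from $\rho$. Independently, draw
\[
S=\{o+2\ell j+o_j:\ j\in\mathbb Z\},
\]
where $o$ is uniform on $\{0,\dots,2\ell-1\}$, the $o_j$ are uniform on $\{0,\dots,\ell-1\}$, and all are independent. The law of $S$ is shift invariant, its points are more than $\ell$ apart, and
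\[
\Pr(k\in S)=\frac1{2\ell},\qquad\Pr(k,k'\in S)\le\frac1{2\ell^2}\quad(k\ne k').
\]
Let $\nu=m/(2\ell)$. By \eqref{eq:transfer}, the left side of \eqref{eq:sum} has mean $\nu\varepsilon$.

For the first sum on the right, let $S^\circ$ be distributed as $S$ conditioned on $2m\in S$, independently of the input. Conditioned on $2m-s\in S$, the set $S$ is distributed as $S^\circ-s$, whose sawtooth is $\varphi^{S^\circ}(\cdot+s)$. Apply Lemma~\ref{lem:budget} to each realization of $\varphi=\varphi^{S^\circ}$. The mean of the sum is then
\[
\frac1{2\ell}\sum_{s=1}^m\Big(\E\|\bw_s\|^2+m\,\E\|\bw_s\|^2_{\bG^{\varphi_s}(\eta_s)}\Big)\le\frac{m+27m}{2\ell}=28\nu .
\]

For the last term, note that $\|\bD_k\|\le a_m$ for $k\in I$ and that $\tr\bP_{2m-k}\le1$. Hence $0\preceq\bZ_k\preceq a_m\bD_k$ and $\tr\bZ_k\le a_m^2$. In particular, $\sum_{k\in I}\bZ_k\preceq a_m\bI$. Separating diagonal and off-diagonal terms,
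\[
\E\Big\|\sum_{k\in S\cap I}\bZ_k\Big\|_F^2\le\nu a_m^4+\frac{m\,a_m^3}{2\ell^2}\le\nu A^4,\qquad A\triangleq a_m+\frac1\ell .
\]
Thus $\varepsilon\le28(\alpha+\theta)+\theta^{-1}A^2(8\beta_m/\nu)^{1/2}$. Choose $\theta=A(8\beta_m/\nu)^{1/4}$, and take the supremum over fixed starts:
\begin{equation}\label{eq:double}
a_{2m}\le28\alpha+58\Big(\frac{\beta_m\ell}m\Big)^{1/4}\Big(a_m+\frac1\ell\Big).
\end{equation}

\emph{Step 3: iteration.} If $m\ge232^4\beta_m$, take $\ell=\lfloor m/(232^4\beta_m)\rfloor$. Then $1/\ell\le C\beta_m/m$, and \eqref{eq:double} becomes
\[
a_{2m}\le\tfrac14a_m+C_\delta\beta_m/m .
\]
For all other $m\ge1$ this inequality follows from $a_{2m}\le1$, after enlarging $C_\delta$. So $b_j=2^ja_{2^j}$ satisfies $b_0\le1$ and $b_{j+1}\le b_j/2+2C_\delta\beta_{2^j}$. As $\beta_m$ is nondecreasing, induction gives $b_j\le(1+4C_\delta)\beta_{2^j}$. Finally, for $2^j\le m<2^{j+1}$,
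\[
a_m\le a_{2^j}\le2(1+4C_\delta)\beta_m/m .
\]
\qed

\subsection*{F. Proof of Lemma~\ref{lem:loop}}
Let $\bOm={\rm diag}(1,e^{2\pi\mathrm i/q})$, $\bu=(\sqrt{p_1},\sqrt{p_2})^T$, and $\bu_l=\bOm^{-l}\bu$. Since $\bOm^q=\bI$,
\[
\prod_{l=0}^{q-1}(\bI-\bu_l\bu_l^H)=\big(\bOm(\bI-\bu\bu^H)\big)^q .
\]
Put $a=\sigma/q$, $\phi_1=\theta/q$, and $\phi_2=(2\pi-\theta)/q$. Both angles lie in $(0,\pi/2)$. It suffices to make $e^{-a+\mathrm i\phi_1}$ an eigenvalue of $\bOm(\bI-\bu\bu^H)$. By the determinant formula for a rank-one update, this means
\begin{equation}\label{eq:secular}
1+\frac{p_1}{e^{-a+\mathrm i\phi_1}-1}+\frac{p_2}{e^{-a-\mathrm i\phi_2}-1}=0 .
\end{equation}
We use the identity
\[
\frac1{e^{-a+\mathrm i\phi}-1}=-\frac12-\frac{\sinh a+\mathrm i\sin\phi}{2(\cosh a-\cos\phi)} .
\]
Define
\[
X_i=\frac{\cosh a-\cos\phi_i}{\sin\phi_i},\qquad
Y=\sinh a\Big(\frac1{\sin\phi_1}+\frac1{\sin\phi_2}\Big),\qquad
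p_i=\frac{2X_i}{X_1+X_2+Y}>0 .
\]
Then the real and imaginary parts of \eqref{eq:secular} both vanish. Furthermore,
\begin{align*}
p_1+p_2\le\frac{2(X_1+X_2)}Y
&=2\tanh\frac a2+2\,\frac{(1-\cos\phi_1)\sin\phi_2+(1-\cos\phi_2)\sin\phi_1}{\sinh a\,(\sin\phi_1+\sin\phi_2)}\\
&\le a+\frac{\pi\phi_1\phi_2}{2a}\le\frac{\sigma+\pi^2\theta/\sigma}q .
\end{align*}
Here we used $1-\cos\phi\le\phi^2/2$ and $2\phi/\pi\le\sin\phi\le\phi$. \qed

\subsection*{G. Proof of Theorem~\ref{thm:lower}}
We specify $\bu[n]=\sqrt\mu\,\bx[n]$. Multiplying each $\bu[n]$ by an independent uniform phase makes the input zero-mean and proper without changing \eqref{eq:hom}. Let
\[
X=\max\big\{\sqrt\tau,\ \min\{\gamma L,(\tau m)^{1/4}\}\big\},\qquad T=\big\lfloor\min\{M,m,X\}/300\big\rfloor .
\]
Note that $\beta_m\le1+2X$.

\emph{The case $T=0$.} Here $\Lambda_m\le\min\{\tau,601/m\}$. For any unit vector $\bw[0]$, take $\bu[n]=\sqrt\epsilon\,\bw[0]$ with $\epsilon=\min\{\gamma,1/(8mN_0)\}$. Then
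\[
\En[m]\ge N_0\epsilon(1-\epsilon)^{4mN_0}\ge N_0\epsilon/2\ge c\Lambda_m .
\]

Assume from now on that $T\ge1$. Then $2T\le M$, $T<m$, $\tau\ge300$, and $\Lambda_m\le1800T/m$. Put $q=\lceil140T/\gamma\rceil$, so that $4\le q\le142T/\gamma$. By Lemma~\ref{lem:loop}, a loop of length $q$ with $\|\bu_l\|^2\le\gamma$ can realize every eigenvalue $e^{-\sigma+\mathrm i\theta}$ with
\begin{equation}\label{eq:feasible}
0<\sigma\le1,\qquad0<\theta<2\pi,\qquad\theta/\sigma\le14T .
\end{equation}
Place $T$ such loops in mutually orthogonal planes of $\mathbb C^M$. Let $\lambda_j$ and $\bv_j$ be their eigenvalues and unit eigenvectors, and let $\mathcal V={\rm span}\{\bv_1,\dots,\bv_T\}$. A complete run of loop $j$ multiplies $\bv_j$ by $\lambda_j$ and fixes the other $\bv_i$.

We fill the last $\lfloor N_0/2\rfloor$ samples of each period with loops, padding with zeros. The aim is that their mean action on $\mathcal V$ be
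\begin{equation}\label{eq:target}
e^{-1/m}\bOm,\qquad\text{where now}\quad\bOm\bv_j=e^{2\pi\mathrm ij/m}\bv_j .
\end{equation}

\emph{Fixed schedule, used if $X=\sqrt\tau$.} Take $\lambda_j=e^{(-1+2\pi\mathrm ij)/m}$, which satisfies \eqref{eq:feasible}, and run each loop once. This takes $Tq\le142T^2/\gamma\le N_0/2$ samples and gives \eqref{eq:target}.

\emph{Random schedule, used otherwise.} Now $T\le\gamma L/300$ and $T^4\le\tau m/300^4$. So $q\le L/2$, and there is room for $b=\lfloor N_0/(2q)\rfloor\ge\tau/(568T)$ slots of length $q$. In particular, $mb\ge250T^3$.

At the first sample of each slot, draw $j$ uniformly from $\{1,\dots,T\}$, independently of everything else, and run loop $j$. This input has memory at most $q\le L$. Choose
\[
z_j=\frac{-1+2\pi\mathrm ij}{mb},\qquad\lambda_j=1+T(e^{z_j}-1).
\]
The mean action of one slot on $\bv_j$ is $1+(\lambda_j-1)/T=e^{z_j}$. Hence $b$ independent slots give \eqref{eq:target}.

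It remains to check \eqref{eq:feasible}. We have $|z_j|\le6.4T/(mb)$, and thus $T|z_j|\le1/4$. The inequalities $|e^z-1-z|\le|z|^2$ and $|\log(1+z)-z|\le|z|^2$, valid for $|z|\le1/2$, give
\[
|\log\lambda_j-Tz_j|\le3T^2|z_j|^2\le\frac{123T^4}{(mb)^2}\le\frac T{2mb}.
\]
So $\lambda_j=e^{-\sigma+\mathrm i\theta}$ with
\[
\frac T{2mb}\le\sigma\le\frac{3T}{2mb},\qquad0<\theta\le\frac{(2\pi T+\frac12)T}{mb}.
\]
These bounds imply \eqref{eq:feasible}.

\emph{The probe and the revival.} Let $\bw[0]=\bv\triangleq T^{-1/2}\sum_j\bv_j$ and $\epsilon=T/(36m)$. In the first $K=\lceil N_0/2\rceil$ samples of every period, take $\bu[n]=\sqrt{\epsilon'}\,\bv$, where $(1-\epsilon')^K=1-\epsilon$. This is allowed because $\epsilon'\le2\epsilon/K\le1/N_0\le\gamma$. Together, these samples apply $\bI-\epsilon\bv\bv^H$.

The slots are independent, so $\bar\bw_s=\E\{\bw_s\}$ lies in $\mathcal V$ and satisfies
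\[
\bar\bw_{s+1}=e^{-1/m}\bOm(\bI-\epsilon\bv\bv^H)\bar\bw_s .
\]
Let $y_s=\bv^H\bar\bw_s$. Period $s$ reduces $\|\bar\bw_s\|^2$ by at least $\epsilon|y_s|^2$, so $\epsilon\sum_s|y_s|^2\le1$. Since $\bOm^m=\bI$ on $\mathcal V$,
\[
\bar\bw_m=e^{-1}\bv-\epsilon\sum_{s=0}^{m-1}e^{-(m-s)/m}\,y_s\,\bOm^{m-s}\bv .
\]
The frequencies $1,\dots,T$ are distinct modulo $m$, so $\sum_{s=1}^m\bOm^s\bv\bv^H\bOm^{-s}=(m/T)\bI$ on $\mathcal V$. The subtracted term therefore has norm at most
\[
\epsilon\sqrt{m/T}\,\Big(\sum_s|y_s|^2\Big)^{1/2}\le\sqrt{\epsilon m/T}\le\tfrac16 .
\]
Hence $|y_m|\ge e^{-1}-1/6>1/5$. Counting only the probe samples of period $m$ and using Jensen's inequality,
\[
\En[m]\ge\sum_{k=0}^{K-1}\epsilon'(1-\epsilon')^{2k}\,\E|\bv^H\bw_m|^2\ge\frac\epsilon2|y_m|^2\ge\frac T{1800m}\ge c\Lambda_m .
\]
\qed

\subsection*{H. Proofs of Corollaries~\ref{cor:mse}--\ref{cor:indep}}
The estimation errors of $\bh$ and $\bh^\circ$ differ by $\bw^H[n]\bx[n]$. Corollary~\ref{cor:mse} thus follows from Theorem~\ref{thm:upper} and the triangle inequality for the root mean square over a period.

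The upper bound of Corollary~\ref{cor:peak} holds because each term of $\En[m]$ is at most $\gamma$ and at most $\En[m]$. For the lower bound we modify Appendix G.
\begin{itemize}
\item If $T\ge1$, use a single probe sample per period, with $\epsilon=\min\{\gamma,T/(36m)\}$, and set the other probe samples to zero. The estimate $|y_m|>1/5$ used only $\epsilon\le T/(36m)$. So the term at $n=mN_0$ is at least $\epsilon/25$.
\item If $T=0$, use one nonzero sample per period, $\bu[sN_0]=\sqrt\epsilon\,\bw[0]$ with $\epsilon=\min\{\gamma,1/(4m)\}$. The term at $n=mN_0$ is $\epsilon(1-\epsilon)^{2m}\ge\epsilon/2$.
\end{itemize}
Since $\gamma<2$, both values are at least $c\min\{\gamma,M/m,\beta_m/m\}$.

In Corollary~\ref{cor:indep} we have $\tau=N_0$ and $(\tau m)^{1/4}\ge N_0$. Hence $\Lambda_m\ge N_0/m$, and Theorem~\ref{thm:lower} supplies the input. Its temporally independent version satisfies AS1 and AS2(a) with $L=1$ and $\delta=1$. For it, $\beta_m\le3\sqrt{N_0}$, and Theorem~\ref{thm:upper} completes the proof. \qed

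\end{document}
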